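\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\renewcommand{\hat}{\widehat}

\title[Random projections of Bernoulli distributions]{Random projections of multivariate Bernoulli distributions: the exact exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much of the total variation distance between two distributions on $\{0,1\}^d$ is retained, in the worst case, by the largest of the Kolmogorov distances between $k$ random one-dimensional projections. Up to factors polynomial in $d$, the fraction is $\min\{k(2/\pi)^d,2^{-d/2}\}$. Independent uniform directions achieve it, and no other law of the directions does better. As a consequence, the Kolmogorov--Smirnov test of uniformity based on one random projection, or on subexponentially many, needs $(\pi^2/4+o(1))^d$ observations to detect all alternatives at a fixed distance $\epsilon\le1/4$. This is exponentially more than is needed to estimate the whole distribution. The proofs rest on a two-sided estimate for the projected Kolmogorov distance that holds, with high probability, for each pair of distributions on a bounded integer grid.
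\end{abstract}

\keywords{Cram\'er--Wold theorem, Kolmogorov--Smirnov test, Multivariate Bernoulli, Random projections, Sample complexity}

\maketitle

\section{Introduction}

A popular way to compare two high-dimensional distributions is to project them onto a few lines and apply a univariate test. Its justification goes back to \citet{CW}, who showed that a probability measure on $\RR^d$ is determined by the family of all its one-dimensional projections. Under further hypotheses, far fewer projections are needed. Finitely many suffice for a finitely supported measure \citep{Renyi,Heppes}. Under a moment condition, a single random one almost surely distinguishes two given measures \citep{CFR}. For discrete data with known support, \citet[Section~2.2]{FMR} proved the following result, which we state for lines.

\begin{theorem}\label{T:FMR}
Let $P,Q$ be probability measures on a countable set $E\subset\RR^d$. If $x\mapsto u\cdot x$ is injective on $E$, as it is for almost every $u$, then the total variation distance between the projections of $P$ and $Q$ in the direction $u$ equals $d_{TV}(P,Q)$.
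\end{theorem}

On this basis they proposed testing hypotheses about a distribution on $\Omega_d:=\{0,1\}^d$ with the Kolmogorov--Smirnov statistic of one projection. They also averaged this statistic over $k$ random projections, and explored the choice of $k$ numerically. However, the statistic estimates the \emph{Kolmogorov} distance between the projections, and Theorem~\ref{T:FMR} only guarantees that this is at least $2^{-d}d_{TV}(P,Q)$. So the questions that decide the value of the method remain. How much of the discrepancy do the projections see? How many directions should be used, and how should they be drawn? How many observations does the test need?

We answer these questions up to factors polynomial in $d$. Put
\begin{equation}\label{E:rho}
\rho=\rho(d,k):=\min\bigl\{k(2/\pi)^d,\;2^{-d/2}\bigr\}.
\end{equation}
Our main result, Theorem~\ref{T:cube}, says that for each pair $P,Q$ on $\Omega_d$, with probability at least $1-\delta$, one of $k$ independent uniform directions gives a Kolmogorov distance of at least
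\[
c\,\delta^4d^{-4}\,\rho\;d_{TV}(P,Q).
\]
Conversely, whatever the joint law of the $k$ directions, there is a pair $P\ne Q$ for which the largest Kolmogorov distance has mean at most $C(d\log d)\,\rho\,d_{TV}(P,Q)$. Thus the worst-case signal grows linearly with the number of projections until $k$ is about $(\pi/\sqrt8)^d\approx1.11^d$, and then stops growing. Randomness matters: for $k\le 2^d$ deterministic directions the best rate is $\sqrt k\,2^{-d}$ (Proposition~\ref{P:fixed}).

We deduce that the exactly calibrated test of uniformity based on the largest of the $k$ statistics needs about $(\rho\epsilon)^{-2}$ observations to detect all alternatives at distance $\epsilon\le1/4$ (Theorem~\ref{T:test}). For fixed $\epsilon$ and subexponential $k$ this is $(\pi^2/4+o(1))^d$, and the same holds for the averaged statistic. Here $\pi^2/4=2.467\ldots$. By comparison, $O(2^d)$ observations suffice to estimate the entire distribution, and an optimal test uses $O(2^{d/2})$ \citep{Paninski}.

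Behind these results is an estimate valid for each individual pair $P,Q$ on a grid $\{0,\dots,m\}^d$ (Theorem~\ref{T:pair}). With high probability, and up to factors polynomial in $m$ and $d$, the Kolmogorov distance along one random direction is the sum of two terms. One records the low frequencies along that direction. The other does not depend on the direction: it is the $L^1$-norm, on the torus, of the difference of the characteristic functions. This norm may be carried by an exponentially small part of the torus. The main point is that a single random line finds that part soon enough.

Earlier quantitative forms of the Cram\'er--Wold theorem mostly concern Wasserstein distances and a supremum or an average over a continuum of directions. \citet{BG} and \citet{CFMW} obtained H\"older inequalities of this kind, and \citet{NWS} proved that the exponent of the former is optimal. \citet{Chol} treats restricted sets of directions. For measures with $N$ atoms, \citet{DWYZ} and \citet{NWS} give linear inequalities with constants of order $N^2$ and, under an extra hypothesis, $N$. On $\Omega_d$ we have $N=2^d$, whereas $(\pi/2)^d=N^{0.651\ldots}$. The sensitivity of the discrete Kolmogorov--Smirnov statistic to the ordering of the cells was studied by \citet{CTW}. We know of no earlier determination of the rate \eqref{E:rho}, even for $k=1$.

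Section~\ref{S:lattice} treats general lattice distributions, Section~\ref{S:cube} binary data, and Section~\ref{S:test} the power of the tests. Throughout, $d\ge2$. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts, if any.

\section{Random projections of lattice distributions}\label{S:lattice}

Let $m\ge1$ and $E\subset\{0,\dots,m\}^d$. For $u\ne0$, let $\cH_u$ be the family of sets $\{x\in E:u\cdot x\le s\}$, $s\in\RR$. For a complex measure $\mu$ on $E$, put
\[
K_u(\mu):=\max_{H\in\cH_u}|\mu(H)|,\qquad
\hat\mu(\theta):=\sum_{x\in E}\mu(x)e^{i\theta\cdot x},
\]
and let $\|\mu\|_p$ be the $\ell^p$-norm of its masses. Then $K_u(P,Q):=K_u(P-Q)$ is the Kolmogorov distance between the projections of $P$ and $Q$, and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$.

A \emph{design} of size $k$ is a random $k$-tuple $U=(U_1,\dots,U_k)$ of non-zero vectors, with an arbitrary joint law. We write $K_U:=\max_jK_{U_j}$ and $\cH_U:=\bigcup_j\cH_{U_j}$. The \emph{uniform design} consists of independent standard Gaussian vectors. Since $K_u$ does not depend on the length of $u$, this amounts to drawing independent uniform directions.

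We regard $\hat\mu$ as a function on $\TT^d=(\RR/2\pi\ZZ)^d$. Integrals over $\TT^d$, and the measure $|A|$ of a set, refer to Haar probability measure. The relevant norm is the mean of the largest fraction $1/k$ of the values:
\begin{equation}\label{E:norm}
\|g\|_{(k)}:=\sup_{|A|=1/k}k\int_A|g|
=\min_{\tau\ge0}\Bigl\{\tau+k\int(|g|-\tau)_+\Bigr\}.
\end{equation}
The minimum is attained at an upper $1/k$-quantile of $|g|$. This norm is translation invariant, and for $k=1$ it is the $L^1$-norm. The second expression shows that, for every measurable $A$,
\begin{equation}\label{E:set}
k\int_A|g|\le\max\{1,k|A|\}\,\|g\|_{(k)}.
\end{equation}

\subsection{The Kolmogorov distance along random directions}

\begin{theorem}\label{T:pair}
Let $P,Q$ be probability measures on $\{0,\dots,m\}^d$, let $f:=\hat P-\hat Q$, and let $U$ be the uniform design of size $k$. Given $0<\delta<1$, put $\ell:=\log(16dk/\delta)$ and
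\[
\Gamma:=\|f\|_{(k)}+\max_{j\le k}\ \max_{|t|\le\sqrt{2\ell}}|f(tU_j)|.
\]
Then, with probability at least $1-\delta$,
\[
\frac{c\,\delta^3}{m^2d^2\ell}\,\Gamma\le K_U(P,Q)\le\frac{C(d\log(2m)+\ell)}{\delta}\,\Gamma .
\]
\end{theorem}

The Kolmogorov distance sees frequency $t$ with weight $1/t$. If $|f|$ has size $\lambda$ on a set of measure $p$, then a random line should meet that set near time $1/p$, and so contribute $\lambda p$. This explains the $L^1$-norm. The next lemma makes the idea precise by a second-moment count, of a kind familiar in metric Diophantine approximation. The multiples of a random point are not pairwise independent, but they become so after a perturbation too small for $f$ to notice.

\begin{lemma}\label{L:hit}
Let $f=\hat\mu$, where $\mu$ is a complex measure on $\{0,\dots,m\}^d$, and let $\Theta_1,\dots,\Theta_k$ be independent and uniform on $\TT^d$. For $0<\delta<1$, with probability at least $1-\delta$,
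\[
\max_{j\le k}\ \sup_{q\in\{1,2,\dots\}}\frac{|f(q\Theta_j)|}{q}\ge\frac{c\,\delta^3}{md}\,\|f\|_{(k)}.
\]
\end{lemma}

\begin{proof}
We may assume that $f\ne0$. Put $\lambda:=\delta\|f\|_{(k)}/18$ and $r:=\lceil360md/\delta^2\rceil$.

\emph{The perturbation.} Let $\zeta\in[-\pi,\pi]$ have the Fej\'er--Korovkin density, proportional to $|\sum_{h=1}^r\sin(\frac{\pi h}{r+1})e^{ih\zeta}|^2$. Then $\EE e^{ia\zeta}=0$ for integers $a$ with $|a|\ge r$, and $\EE\cos\zeta=\cos\frac\pi{r+1}$. Hence
\[
\EE|\zeta|\le\pi\bigl(\EE\sin^2(\zeta/2)\bigr)^{1/2}=\pi\sin\tfrac{\pi}{2r+2}\le5/r.
\]
Let $\xi\in\RR^d$ have independent coordinates distributed like $\zeta$, and put $g_\xi:=f-f(\cdot-\xi)$. By M.~Riesz's interpolation formula \citep[Chapter~X]{Zyg}, the derivative of a trigonometric polynomial of degree at most $m$ is a linear combination of its translates, with coefficients whose absolute values sum to $m$. So each partial derivative of $f$ has norm \eqref{E:norm} at most $m\|f\|_{(k)}$, and
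\begin{equation}\label{E:bern}
\EE\|g_\xi\|_{(k)}\le m\,\EE\|\xi\|_1\,\|f\|_{(k)}\le\frac{5md}{r}\,\|f\|_{(k)}\le\frac{\delta\lambda}4 .
\end{equation}

\emph{Pairwise independence.} For $j\le k$ and $l\ge1$, put
\[
q_l:=1+(l-1)r,\qquad W_{jl}:=q_l\Theta_j+\xi_{jl},
\]
where the $\xi_{jl}$ are copies of $\xi$, independent of each other and of the $\Theta_j$. Each $W_{jl}$ is uniform on $\TT^d$ and independent of $\xi_{jl}$. We claim that the $W_{jl}$ are pairwise independent. This is clear for different values of $j$. Let $l\ne l'$, and suppose that $a,b\in\ZZ^d$ satisfy $\EE\exp(ia\cdot W_{jl}-ib\cdot W_{jl'})\ne0$. Then $q_la=q_{l'}b$ and $\|a\|_\infty,\|b\|_\infty<r$. Corresponding coordinates of $a$ and $b$ have the same sign and are congruent modulo $r$, so $a=b$. As $q_l\ne q_{l'}$, this forces $a=b=0$, which proves the claim.

\emph{Counting.} Let $S$ be the number of pairs $(j,l)$ with $|f(W_{jl})|>2\lambda l$. Only finitely many $l$ can contribute, since $f$ is bounded. By \eqref{E:norm} with $\tau=2\lambda$,
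\[
\EE S\ge k\int\Bigl(\frac{|f|}{2\lambda}-1\Bigr)_+\ge\frac{\|f\|_{(k)}}{2\lambda}-1\ge\frac8\delta .
\]
Pairwise independence gives $\operatorname{Var}S\le\EE S$, so $\PP(S\le\frac12\EE S)\le\delta/2$.

Let $S'$ be the number of pairs counted by $S$ for which $|f(q_l\Theta_j)|\le\lambda l$. For such a pair, $W_{jl}$ lies in $A:=\{|f|>2\lambda\}$ and $|g_{\xi_{jl}}(W_{jl})|>\lambda l$. The terms with $l=1$ show that $k|A|\le\EE S$. Using \eqref{E:set} and \eqref{E:bern}, we get
\[
\EE S'\le k\,\EE\sum_{l\ge1}\bigl|A\cap\{|g_\xi|>\lambda l\}\bigr|
\le\frac k\lambda\,\EE\int_A|g_\xi|\le\frac\delta4\,\EE S .
\]
Thus $\PP(S'\ge\frac12\EE S)\le\delta/2$, and $S>S'$ with probability at least $1-\delta$. In that case some pair satisfies $|f(q_l\Theta_j)|>\lambda l\ge\lambda q_l/r$, as required.
\end{proof}

For upper bounds we use Fourier inversion, in the manner of Esseen's smoothing inequality. Part (b) below is the classical bound on the weights of a threshold function \citep[see][]{Muroga}.

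\begin{lemma}\label{L:inv}
Given $0<\gamma\le D$, put $\omega(t):=\frac1{2\pi}\min\{2D,\,2/|t|,\,4/(\gamma t^2)\}$, so that $\int_\RR\omega\le2+\log(D/\gamma)$.

\textup{(a)} Suppose that any two distinct values of $u\cdot x$ on $E$ differ by an amount in $[\gamma,D]$. Then, for each $H\in\cH_u$, there is a function $a_H$ with $|a_H|\le\omega$ and
\[
1_H(x)=\int_\RR e^{itu\cdot x}a_H(t)\,dt\qquad(x\in E).
\]
In particular, $K_u(\mu)\le\int_\RR|\hat\mu(tu)|\,\omega(t)\,dt$ for every complex measure $\mu$ on $E$.

\textup{(b)} Every $u\ne0$ can be replaced, without changing $\cH_u$, by a vector to which \textup{(a)} applies with $\gamma=1$ and $D=(md)^{d+1}$. For these values,
\[
\int_\RR\omega\le L:=2+(d+1)\log(md).
\]
\end{lemma}

\begin{proof}
(a) Suppose that $H\ne\emptyset$, and let $s_0,s_1$ be the least and greatest values of $u\cdot x$ on $H$. The function
\[
h:=\gamma^{-1}1_{[s_0-\gamma/2,\,s_1+\gamma/2]}*1_{[-\gamma/2,\,\gamma/2]}
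\]
satisfies $h(u\cdot x)=1_H(x)$ on $E$. Its Fourier transform is bounded by $\min\{2D,2/|t|\}\min\{1,2/(\gamma|t|)\}\le2\pi\omega(t)$. Now apply Fourier inversion.

(b) For each $v\in\{-m,\dots,m\}^d$, impose on $w\in\RR^d$ the condition $w\cdot v\ge1$ if $u\cdot v>0$, and $w\cdot v=0$ if $u\cdot v=0$. The resulting polyhedron contains a multiple of $u$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector $w$ with $\|w\|_\infty\le d!\,m^d\le(md)^d$. It orders $E$ in the same way as $u$, and its values on $E$ are integers differing by at most $(md)^{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:pair}]
Put $t_0:=\sqrt{2\ell}$. For $|t|\ge t_0$, each coordinate of $tU_j$ has, modulo $2\pi$, the density $1+2\sum_{h\ge1}e^{-h^2t^2/2}\cos h\theta$, which is within $4e^{-\ell}$ of $1$. Hence $tU_j$ has density at most $2$ on $\TT^d$. Also, the law of $(t_0U_1,\dots,t_0U_k)$ on $(\TT^d)^k$ is within $\delta/8$ of Haar measure in total variation. Outside an event of probability at most $\delta/8$ we have $\|U_j\|_\infty\le t_0$ for all $j$, and we discard that event.

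\emph{Lower bound.} The function $F(s):=(P-Q)\{x:u\cdot x\le s\}$ vanishes outside an interval of length $m\|u\|_1$. Integration by parts gives
\[
|f(tu)|\le|t|\int_\RR|F|\le|t|\,m\|u\|_1K_u(P,Q).
\]
So $|f(tU_j)|\le2md\ell\,(|t|/t_0)K_U(P,Q)$ for all $t$ and $j$. Taking $|t|\le t_0$ bounds the second term of $\Gamma$. To bound the first, take $t=qt_0$ and apply Lemma~\ref{L:hit} with $\delta/4$ in place of $\delta$. The probability of failure so far is at most $\delta/2$.

\emph{Upper bound.} For a non-zero integer vector $v$ we have $\PP(|U_j\cdot v|<\gamma)\le\gamma$. So, outside a further event of probability at most $\delta/4$, Lemma~\ref{L:inv}(a) applies to every $U_j$, with $\gamma:=\delta/(4k(2m+1)^d)$ and $D:=mdt_0$. Here $L':=\int\omega\le C(d\log(2m)+\ell)$. Let $\tau$ attain the minimum in \eqref{E:norm} for $f$. Then
\[
K_U(P,Q)\le L'\Gamma+R,\qquad
R:=\sum_{j=1}^k\int_{|t|>t_0}(|f(tU_j)|-\tau)_+\,\omega(t)\,dt .
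\]
The density bound gives $\EE R\le2L'\|f\|_{(k)}$. Hence $R\le8L'\|f\|_{(k)}/\delta$ with probability at least $1-\delta/4$.
\end{proof}

\subsection{The best choice of directions}

Could a cleverer design do better? For a given support $E$, put
\[
\kappa_k(E):=\min\bigl\{\|\hat\nu\|_{(k)}:\nu\text{ a complex measure on }E,\ \|\nu\|_1=1\bigr\}.
\]
The next result shows that the uniform design is optimal in the worst case, up to a factor polynomial in $m$, $d$ and $\log k$.

\begin{theorem}\label{T:design}
Let $E\subset\{0,\dots,m\}^d$ contain at least two points.

\textup{(i)} Let $U$ be the uniform design of size $k$, and let $\delta,\ell$ be as above. For each pair $P,Q$ on $E$, with probability at least $1-\delta$,
\[
K_U(P,Q)\ge\frac{c\,\delta^3}{m^2d^2\ell}\,\kappa_k(E)\,d_{TV}(P,Q).
\]

\textup{(ii)} For every design $U$ of size $k$, there are $P,Q$ on $E$ with $d_{TV}(P,Q)=1$ and $\EE K_U(P,Q)\le16L\,\kappa_k(E)$.
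\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{T:pair}. For (ii), write $\kappa:=\kappa_k(E)$. We may assume that $L\kappa\le1/4$, since otherwise two point masses will do. Let $\nu$ attain the minimum, and put $\nu_\phi(x):=e^{i\phi\cdot x}\nu(x)$. Replace each $U_j$ by the vector $w_j$ of Lemma~\ref{L:inv}(b). For every $\tau\ge0$,
\[
K_U(\nu_\phi)\le L\tau+\sum_{j=1}^k\int_\RR\bigl(|\hat\nu(tw_j+\phi)|-\tau\bigr)_+\,\omega(t)\,dt .
\]
Average over $\phi\in\TT^d$ and choose $\tau$ optimally. This yields a $\phi$ with $\EE K_U(\nu_\phi)\le L\kappa$. Either the real or the imaginary part of $\nu_\phi$, call it $\sigma$, has $\|\sigma\|_1\ge1/2$. Moreover $|\sigma(E)|\le\EE K_U(\sigma)\le L\kappa$. Fix $x_0\in E$ and put $\mu:=\sigma-\sigma(E)\delta_{x_0}$. Then $\mu(E)=0$, $\|\mu\|_1\ge1/4$ and $\EE K_U(\mu)\le2L\kappa$. Take for $P$ and $Q$ the normalized positive and negative parts of $\mu$.
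\end{proof}

\begin{remark}
Fubini's theorem shows that $\kappa_1(E\times E')=\kappa_1(E)\kappa_1(E')$. So, for each fixed $m$, the worst-case rate for one projection on $\{0,\dots,m\}^d$ is the $d$-th power of the one-dimensional constant $\kappa_1(\{0,\dots,m\})$, up to polynomial factors.
\end{remark}

\section{Multivariate binary data}\label{S:cube}

From now on $E=\Omega_d$, so $L\le Cd\log d$. We put $\beta:=2\sqrt2/\pi$, so that
\[
\rho=2^{-d/2}\min\{k\beta^d,1\}.
\]
We shall use the classical fact that half-spaces cut out at most $2^{d^2}$ subsets of $\Omega_d$ \citep[see][]{Muroga}. For the application to testing we also need the quantity
\[
J_U(\mu):=\max_{H,H'\in\cH_U}|\mu(H\cap H')|\ \ge K_U(\mu).
\]

\subsection{Random directions}

\begin{theorem}\label{T:cube}
Let $k\ge1$, and let $\rho$ be given by \eqref{E:rho}.

\textup{(i)} Let $U$ be the uniform design of size $k$, and let $0<\delta<1$. For each pair of probability measures $P,Q$ on $\Omega_d$, with probability at least $1-\delta$,
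\[
K_U(P,Q)\ge c\,\delta^4d^{-4}\,\rho\;d_{TV}(P,Q).
\]

\textup{(ii)} Let $U$ be any design of size $k$, let $Q$ be uniform on $\Omega_d$, and let $0<\epsilon\le1/4$. Then there is a probability measure $P$ on $\Omega_d$ with $d_{TV}(P,Q)=\epsilon$ such that
\[
\EE K_U(P,Q)\le C(d\log d)\,\rho\,\epsilon
\qquad\text{and}\qquad
\EE J_U(P-Q)\le Cd^4(\pi/4)^d .
\]
\end{theorem}

The constant $\pi$ enters through the identity $\int_\TT|1+e^{i\theta}|=4/\pi$, which plays a similar role in the work of \citet{OCS} on Nehari's theorem. For $k=1$ it would suffice to know that $\|\hat\mu\|_{L^1}\ge\beta^d\|\mu\|_2$, which follows from the case $d=1$ by a standard tensorization. To gain the factor $k$ we need more: almost this much $L^1$-mass comes from the set where $|\hat\mu|\ge\|\mu\|_2/e$.

\begin{lemma}\label{L:mart}
For every complex measure $\mu$ on $\Omega_d$,
\[
\|\hat\mu\|_{(k)}\ge\frac1{2d}\min\{k\beta^d,1\}\,\|\mu\|_2\ge\frac{\rho}{2d}\,\|\mu\|_1 .
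\]
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on $\TT$, let $0\le b\le1$, and put $Y:=(1+b\cos\theta)^{1/2}$. We claim that
\begin{equation}\label{E:Y}
\EE Y\ge\beta\qquad\text{and}\qquad\EE(Y\log Y)\ge0 .
\end{equation}
The law of $\cos\theta$ is symmetric, and $\sqrt{1+z}+\sqrt{1-z}$ decreases as $|z|$ increases. So $\EE Y$ is smallest at $b=1$, where it equals $\beta$. Next, the coefficient of $z^n$ in the Taylor series of $\sqrt{1+z}\,\log(1+z)$ is
\[
\binom{1/2}{n}\sum_{h=0}^{n-1}\frac1{1/2-h}.
\]
For even $n\ge2$ both factors are non-positive. Hence the even part of this function is non-negative on $(-1,1)$, and \eqref{E:Y} follows.

Put $\Phi(y):=y\max\{\log(ey),0\}$, with $\Phi(0):=0$. If $y\ge1/e$, then \eqref{E:Y} gives
\begin{equation}\label{E:Phi}
\EE\Phi(yY)\ge y\log(ey)\,\EE Y+y\,\EE(Y\log Y)\ge\beta\,\Phi(y).
\end{equation}
The inequality $\EE\Phi(yY)\ge\beta\Phi(y)$ is trivial for $0\le y<1/e$.

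Normalize so that $\|\mu\|_2=1$, and put $f:=\hat\mu$. On the probability space $\TT^d$, define
\[
N_j:=\EE\bigl(|f|^2\mid\theta_1,\dots,\theta_j\bigr)^{1/2},
\]
so that $N_0=1$ and $N_d=|f|$. Since $f$ is affine in $e^{i\theta_j}$, the function $N_j^2$ is a non-negative trigonometric polynomial of degree at most one in $\theta_j$, with mean $N_{j-1}^2$. Thus
\[
N_j=N_{j-1}\bigl(1+b\cos(\theta_j-\psi)\bigr)^{1/2},
\]
where $b\in[0,1]$ and $\psi$ depend only on $\theta_1,\dots,\theta_{j-1}$. Applying \eqref{E:Phi} $d$ times, we obtain $\int\Phi(|f|)\ge\beta^d\Phi(1)=\beta^d$.

For $y\ge1/e$, the inequality $\log(ey)\le ey-1$ gives $\Phi(y)\le(y-1/e)(2+\log y)$. Since $|f|\le2^{d/2}$, it follows that
\[
\int(|f|-1/e)_+\ge\frac{\beta^d}{2+d/2}\ge\frac{\beta^d}{2d}.
\]
So $\tau+k\int(|f|-\tau)_+$ is at least $k\beta^d/(2d)$ if $\tau\le1/e$, and at least $1/e\ge1/(2d)$ otherwise. This proves the first inequality of the lemma. The second holds because $\|\mu\|_2\ge2^{-d/2}\|\mu\|_1$.
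\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cube}]
(i) By discarding directions we may assume that $k\le\lceil\beta^{-d}\rceil$; this does not change $\rho$. Then $\ell\le Cd/\delta$. Lemma~\ref{L:mart} gives $\kappa_k(\Omega_d)\ge\rho/(2d)$, and we conclude by Theorem~\ref{T:design}(i).

(ii) Suppose first that $k\le\beta^{-d}$. Put $\nu_\phi(x):=2^{-d}e^{i\phi\cdot x}$, where $\phi_1=\pi$ and $\phi_2,\dots,\phi_d$ are independent and uniform. For every $\theta$,
\[
\EE_\phi|\hat\nu_\phi(\theta)|=\EE_\phi\prod_{h=1}^d\Bigl|\cos\frac{\theta_h+\phi_h}2\Bigr|\le(2/\pi)^{d-1}\le2(2/\pi)^d .
\]
Replace each $U_j$ by the vector $w_j$ of Lemma~\ref{L:inv}(b). Using the representation of $1_H$ in that lemma, and the product of two such representations, we find
\begin{align*}
K_U(\nu_\phi)&\le\sum_j\int|\hat\nu_\phi(tw_j)|\,\omega(t)\,dt,\\
J_U(\nu_\phi)&\le\sum_{j,j'}\iint|\hat\nu_\phi(tw_j+t'w_{j'})|\,\omega(t)\omega(t')\,dt\,dt'.
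\end{align*}
The means over $\phi$ are at most $2L\rho$ and $2L^2k^2(2/\pi)^d\le2L^2(\pi/4)^d$, respectively. So we can fix $\phi$ such that, with expectations over $U$,
\[
\EE K_U(\nu_\phi)\le4L\rho\qquad\text{and}\qquad\EE J_U(\nu_\phi)\le4L^2(\pi/4)^d .
\]
One of the functions $\cos(\phi\cdot x)$ and $\sin(\phi\cdot x)$, call it $\chi$, satisfies $\int|\chi|\,dQ\ge1/2$. Also $\int\chi\,dQ=0$, because $\phi_1=\pi$. Then $P:=(1+a\chi)Q$, with $a:=2\epsilon/\int|\chi|\,dQ\le4\epsilon\le1$, has the required properties.

Now suppose that $k>\beta^{-d}$. We use the paired perturbations of \citet{Paninski}. Let $\chi(0,y)$, $y\in\{0,1\}^{d-1}$, be independent fair signs, let $\chi(1,y):=-\chi(0,y)$, and put
\begin{equation}\label{E:signs}
P_\chi:=(1+2\epsilon\chi)Q .
\end{equation}
Then $d_{TV}(P_\chi,Q)=\epsilon$. The sum of $\chi$ over any set is a sum of at most $2^d$ independent signs, and there are at most $4^{d^2}$ intersections of two half-spaces. By Hoeffding's inequality and a union bound, some $\chi$ satisfies $J_U(P_\chi-Q)\le Cd\,2^{-d/2}\epsilon$ for all $U$. As $2^{-1/2}<\pi/4$, both bounds follow.
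\end{proof}

\textbf{An explicit example.} Let $Q$ be uniform on $\Omega_d$, and let $P$ be uniform on the vectors with an even number of ones. Then $d_{TV}(P,Q)=1/2$ and $|f(\theta)|=\prod_h|\sin(\theta_h/2)|$. The expansion
\[
|\sin(z/2)|=\frac2\pi-\frac4\pi\sum_{n\ge1}\frac{\cos nz}{4n^2-1}
\]
shows that $\EE|f(tU_1)|\le(2/\pi)^d$ for all $t$, when $U_1$ is standard Gaussian. Apply Lemma~\ref{L:inv}(a) as in the proof of Theorem~\ref{T:pair}. We obtain $K_{U_1}(P,Q)\le C_\delta\,d\,(2/\pi)^d$ with probability at least $1-\delta$. So a single parity constraint is essentially a worst case for one uniform direction.

\subsection{Deterministic directions}

The exceptional event in Theorem~\ref{T:cube}(i) depends on $P$ and $Q$. If the same directions must serve for all pairs, the rate is different.

\begin{proposition}\label{P:fixed}
Put $\rho_0:=2^{-d}\sqrt{\min\{k,2^d\}}$. There is a deterministic design $U$ of size $k$ such that $K_U(P,Q)\ge cd^{-1}\rho_0\,d_{TV}(P,Q)$ for all $P,Q$ on $\Omega_d$. For every deterministic design of size $k$, there are $P\ne Q$ with $K_U(P,Q)\le Cd\rho_0\,d_{TV}(P,Q)$.
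\end{proposition}

\begin{proof}
Put $a:=\min\{d,\lfloor\log_2k\rfloor\}$, and write $x=(z,y)$ with $z\in\{0,1\}^a$. For $S\subset\{1,\dots,a\}$, define $u_S$ by
\[
u_S\cdot x=\sum_{h\in S}x_h+(d+1)\sum_{h>a}2^hx_h .
\]
Let $U$ include all the non-zero $u_S$, and put $\mu:=P-Q$. The value of $u_S\cdot x$ determines $y$ and $\sum_{h\in S}z_h$, and the $\mu$-measure of each level set is at most $2K_U(\mu)$ in modulus. Hence
\[
\Bigl|\sum_z\mu(z,y)(-1)^{\sum_{h\in S}z_h}\Bigr|\le2(d+1)K_U(\mu)
\]
for all $S$ and $y$. By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_z|\mu(z,y)|\le2^{a/2+1}(d+1)K_U(\mu)$. Summing over $y$ proves the first assertion.

For the second, if $k>2^d/4$ we use the measure \eqref{E:signs} chosen above. Otherwise we use a device from the discrepancy theory of permutations \citep{SST}. For each $j$, list $\Omega_d$ in non-decreasing order of $U_j\cdot x$, and cut the list into blocks of $4k$ points, the last possibly shorter. There are at most $2^{d-1}$ blocks in all. So the real measures giving each block total mass zero form a space $V$ of dimension at least $2^{d-1}$.

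Let $\mu$ be a standard Gaussian vector in $V$. The variances of the $\mu(x)$ are at most $1$ and sum to $\dim V$, so $\EE\|\mu\|_1\ge c2^d$. For $H\in\cH_U$, the variable $\mu(H)$ is a sum over part of one block, so its variance is at most $4k$. Hence $\EE K_U(\mu)\le C\sqrt{kd}$. Some non-zero $\mu\in V$ therefore has $K_U(\mu)\le C\sqrt{kd}\,2^{-d}\|\mu\|_1$. Take for $P,Q$ its normalized positive and negative parts.
\end{proof}

\section{The power of tests based on projections}\label{S:test}

Let $X_1,\dots,X_n$ be an iid sample from a distribution $P$ on $\Omega_d$, with empirical measure $P_n$. Let $U$ be a design of size $k$, independent of the sample. To test $P=Q$ at level $\alpha$, the \emph{maximum test} uses the statistic $K_U(P_n,Q)$, and the \emph{average test} uses $k^{-1}\sum_jK_{U_j}(P_n,Q)$. Each rejects when its statistic exceeds its exact $(1-\alpha)$-quantile under $Q$, given $U$. For $k=1$ both reduce to the one-sample test of \citet{FMR}, and the average statistic is the one in their simulations. The power is the probability of rejection, over both the sample and $U$.

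\subsection{The number of observations required}

\begin{theorem}\label{T:test}
Let $\alpha,\delta\in(0,1)$, and consider the maximum test with $k$ directions.

\textup{(i)} Suppose that the design is uniform, that $d_{TV}(P,Q)\ge\epsilon>0$, and that $n\ge C_{\alpha,\delta}\,d^{10}(\rho\epsilon)^{-2}$. Then the power is at least $1-\delta$.

\textup{(ii)} Suppose that $Q$ is uniform on $\Omega_d$, that $0<\epsilon\le1/4$, that $d\ge C_\delta$, and that $n\le d^{-7}(\rho\epsilon)^{-2}$. Then, whatever the design, there is a $P$ with $d_{TV}(P,Q)=\epsilon$ against which the power is at most $\alpha+\delta$.
\end{theorem}

\begin{corollary}\label{C:test}
Fix $0<\alpha<p_0<1$ and $0<\epsilon\le1/4$. Let $Q$ be uniform on $\Omega_d$, and let $k=e^{o(d)}$. For either test, let $n^*$ be the least sample size from which onward the power is at least $p_0$ against every $P$ with $d_{TV}(P,Q)\ge\epsilon$. With the uniform design,
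\[
n^*=\bigl(\pi^2/4+o(1)\bigr)^d\qquad(d\to\infty),
\]
and with any design $n^*\ge(\pi^2/4-o(1))^d$.
\end{corollary}

A small value of $K_U(P,Q)$ does not by itself imply low power. An exactly calibrated test might also react to a change in the covariance of the empirical process. The next lemma deals with this. Its proof follows the smoothing method of \citet{CCK13}. It uses Nazarov's inequality, in the form proved by \citet{CCK17}: if the $p$ coordinates of a centred Gaussian vector all have standard deviation at least $\sigma>0$, then their maximum lies in a given interval $I$ with probability at most $|I|(\sqrt{2\log p}+2)/\sigma$. We abbreviate $\int g\,dP$ to $Pg$.

\begin{lemma}\label{L:clt}
Let $P,Q$ be probability measures on $\Omega_d$. Let $\cG=-\cG$ be a family of at most $e^\Lambda$ real functions, where $\Lambda\ge1$, with $|g|\le1$ and $Qg=0$ for all $g\in\cG$, and with $\max_gQ(g^2)\ge v>0$. Put
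\[
B:=\Lambda/\sqrt v,\qquad D_1:=\max_g|Pg|,\qquad D_2:=\max_{g,g'}|P(gg')-Q(gg')|.
\]
For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if
\begin{equation}\label{E:small}
B\sqrt n\,D_1+B^3D_2+B^7n^{-1/2}\le c_\delta,
\end{equation}
then the distribution functions of $T:=\max_gn^{-1/2}\sum_{l=1}^ng(X_l)$ under $P$ and under $Q$ differ by at most $\delta$ everywhere.
\end{lemma}

\begin{proof}
It suffices to obtain $8\delta$ in place of $\delta$. Let $(G_g)$ be centred Gaussian with covariance $Q(gg')$, and put $M:=\max_gG_g$. Put $t_1:=\delta\sqrt v$ and $\sigma:=t_1/\sqrt{2\Lambda+2\log(1/\delta)}$. Since $\cG=-\cG$, we have $\PP(M\le t_1)\le\delta$. By a union bound, the probability that some coordinate with standard deviation less than $\sigma$ exceeds $t_1$ is at most $\delta$. Nazarov's inequality, applied to the other coordinates, now gives $\PP(M\in I)\le2\delta+C_\delta B|I|$. So there is $\eta=c'_\delta/B$ such that
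\begin{equation}\label{E:anti}
\PP(M\in I)\le3\delta\qquad\text{whenever }|I|\le2\eta .
\end{equation}

Fix a smooth function $\psi:\RR\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $t\in\RR$ and $z\in\RR^{\cG}$, put
\[
F(z):=\frac\eta\Lambda\log\sum_ge^{\Lambda z_g/\eta},\qquad
\Psi(z):=\psi\Bigl(\frac{F(z)-t}\eta\Bigr).
\]
Since $\max z\le F(z)\le\max z+\eta$, we have $1_{\{\max z\le t\}}\le\Psi(z)\le1_{\{\max z\le t+2\eta\}}$. For $h=1,2,3$, the absolute values of the partial derivatives of $F$ of order $h$ sum to at most $6(\Lambda/\eta)^{h-1}$. The corresponding sum for $\Psi$ is therefore at most $C\Lambda^{h-1}\eta^{-h}\le C_\delta B^{2h-1}$.

Replace the $n$ vectors $(g(X_l))_g$, one at a time, by independent copies of $G$, expanding $\Psi$ to second order at each step. The first moments differ by at most $D_1$ and the second moments by at most $D_2$. Also $|g|\le1$ and $\EE\|G\|_\infty^3\le C\Lambda^{3/2}$. Hence the mean of $\Psi$ at the normalized sum differs from $\EE\Psi(G)$ by at most
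\[
C_\delta\bigl(B\sqrt n\,D_1+B^3D_2+B^5\Lambda^{3/2}n^{-1/2}\bigr),
\]
which is at most $\delta$ if $c_\delta$ is small enough. Together with \eqref{E:anti}, this gives $|\PP(T\le t)-\PP(M\le t)|\le4\delta$ for all $t$, under $P$. The same argument applies under $Q$, with $D_1=D_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:test}]
(i) Apply Hoeffding's inequality and a union bound over the at most $2^{d^2}$ half-spaces. Under $Q$, this shows that the critical value is at most $C_\alpha d/\sqrt n$. Under $P$, it shows that $K_U(P_n,P)\le C_\delta d/\sqrt n$ with probability at least $1-\delta/2$. By Theorem~\ref{T:cube}(i), $K_U(P,Q)\ge c_\delta d^{-4}\rho\epsilon$ with probability at least $1-\delta/2$. The result follows from the triangle inequality.

(ii) Suppose first that $n<2^{d/4}$, and draw $P=P_\chi$ at random as in \eqref{E:signs}. The last $d-1$ coordinates of an observation are uniform under $P_\chi$ as well as under $Q$. With probability at least $1-n^22^{-d}$, no two observations agree in all these coordinates. In that case, after averaging over $\chi$, the first coordinates are independent fair bits, just as under $Q$. So the average power of any level-$\alpha$ test is at most $\alpha+2^{-d/2}$.

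Now suppose that $n\ge2^{d/4}$, and take $P$ from Theorem~\ref{T:cube}(ii). Given $U$, we apply Lemma~\ref{L:clt} to
\[
\cG:=\{\pm(1_H-Q(H)):H\in\cH_U\},
\]
for which $T=\sqrt n\,K_U(P_n,Q)$. No projection of $Q$ has an atom of mass greater than $1/2$. So each $\cH_{U_j}$ contains a set with $1/4\le Q(H)\le3/4$, and we may take $v=3/16$. Then
\[
B\le Cd^2,\qquad D_1=K_U(P,Q),\qquad D_2\le3J_U(P-Q).
\]
The mean over $U$ of the left-hand side of \eqref{E:small} is thus at most
\[
C\bigl(d^{-1/2}\log d+d^{10}(\pi/4)^d+d^{14}2^{-d/8}\bigr),
\]
which tends to $0$. For large $d$, Markov's inequality shows that \eqref{E:small} holds, with $\delta/2$ in place of $\delta$, with probability at least $1-\delta/2$. When it holds, the conditional power is at most $\alpha+\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:test}]
Here $\rho=(2/\pi+o(1))^d$, so Theorem~\ref{T:test} covers the maximum test. An average of $k$ non-negative numbers lies between their maximum and $1/k$ times their maximum. So the proof of (i) applies to the average test once $n$ is multiplied by $k^2$.

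For the lower bound, let $\cG$ consist of all functions
\[
k^{-1}\sum_{j=1}^k\pm\bigl(1_{H_j}-Q(H_j)\bigr),\qquad H_j\in\cH_{U_j}.
\]
Then $T$ is $\sqrt n$ times the average statistic, and we may take $\Lambda=Ckd$. Choosing the signs at random shows that we may take $v=3/(16k)$. Thus $B=e^{o(d)}$, while $D_1\le K_U(P,Q)$ and $D_2\le3J_U(P-Q)$. Let $n=\lfloor b^d\rfloor$ with $1<b<\pi^2/4$, and take $P$ from Theorem~\ref{T:cube}(ii). The mean of the left-hand side of \eqref{E:small} again tends to $0$, so the power is at most $\alpha+o(1)$.
\end{proof}

\subsection{Alternatives of low order}

These worst-case bounds are consistent with the good performance observed by \citet{FMR} against pairwise dependence. Suppose that $P$ and $Q$ differ by $\Delta$ in the mean of $\prod_{h\in S}x_h$, where $S$ has $r$ elements. Consider the polynomial $p(u):=\int(u\cdot x)^r\,d(P-Q)(x)$, and let $U_1$ be standard Gaussian.

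Gaussian integration by parts gives $|\EE(p(U_1)\prod_{h\in S}U_{1h})|=r!\,\Delta$, so $\|p(U_1)\|_{L^2}\ge\Delta$. By the inequality of \citet{CarW},
\[
\PP\bigl(|p(U_1)|\le\eta\|p(U_1)\|_{L^2}\bigr)\le Cr\eta^{1/r}\qquad(\eta>0),
\]
provided that $\Delta>0$. On the other hand, integration by parts gives $|p(u)|\le2\|u\|_1^rK_u(P,Q)$. Hence $K_{U_1}(P,Q)\ge c_{r,\delta}\,d^{-r}\Delta$ with probability at least $1-\delta$. As in the proof of Theorem~\ref{T:test}(i), one random projection therefore detects such an alternative with $C_{r,\alpha,\delta}\,d^{2r+2}\Delta^{-2}$ observations.

\section{Conclusions}

For binary data, a generic projection loses no information, but the Kolmogorov distance uses little of what is kept. In the worst case, and up to polynomial factors, it retains a fraction $2^{-d}$ of the total variation distance along the best fixed direction, $(2/\pi)^d$ along a random direction, and $2^{-d/2}$ along the best of all directions. About $1.11^d$ random directions are necessary and sufficient to reach the last rate. Tests based on a few projections are thus well suited to interactions of low order. As omnibus tests of uniformity they need exponentially more observations than estimation of the whole distribution, and no data-independent choice of subexponentially many directions repairs this.

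We have not tried to optimize the powers of $d$. Nor have we treated data observed with weak noise, a problem raised at the end of \citet{FMR}. Noise damps the high frequencies used in Lemma~\ref{L:hit}, and it would be interesting to know how the rate $(2/\pi)^d$ deteriorates as the noise level grows.

\begin{thebibliography}{99}

\bibitem[Bobkov and G\"otze(2024)]{BG}
Bobkov, S. G. and G\"otze, F. (2024) Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint.

\bibitem[Carbery and Wright(2001)]{CarW}
Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, \textbf{8}, 233--248.

\bibitem[Carlier et~al.(2025)]{CFMW}
Carlier, G., Figalli, A., M\'erigot, Q. and Wang, Y. (2025) Sharp comparisons between sliced Wasserstein and standard $1$-Wasserstein distances. Preprint.

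\bibitem[Carruth et~al.(2012)]{CTW}
Carruth, J., Tygert, M. and Ward, R. (2012) A comparison of the discrete Kolmogorov--Smirnov statistic and the Euclidean distance. arXiv:1206.6367.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, \textbf{41}, 2786--2819.

\bibitem[Chernozhukov et~al.(2017)]{CCK17}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Detailed proof of Nazarov's inequality. arXiv:1711.10696.

\bibitem[Cholaquidis(2026)]{Chol}
Cholaquidis, A. (2026) Sharp stability for restricted Cram\'er--Wold projections. arXiv:2612.32456.

\bibitem[Cram\'er and Wold(1936)]{CW}
Cram\'er, H. and Wold, H. (1936) Some theorems on distribution functions. \emph{J. London Math. Soc.}, \textbf{11}, 290--294.

\bibitem[Cuesta-Albertos et~al.(2007)]{CFR}
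Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007) A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, \textbf{20}, 201--209.

\bibitem[Doss et~al.(2023)]{DWYZ}
Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, \textbf{51}, 62--95.

\bibitem[Fraiman et~al.(2023)]{FMR}
Fraiman, R., Moreno, L. and Ransford, T. (2023) A quantitative Heppes theorem and multivariate Bernoulli distributions. \emph{J. R. Stat. Soc. Ser. B}, \textbf{85}, 293--314. arXiv:2201.07628.

\bibitem[Heppes(1956)]{Heppes}
Heppes, A. (1956) On the determination of probability distributions of more dimensions by their projections. \emph{Acta Math. Acad. Sci. Hungar.}, \textbf{7}, 403--410.

\bibitem[Muroga(1971)]{Muroga}
Muroga, S. (1971) \emph{Threshold Logic and Its Applications}. New York: Wiley.

\bibitem[Niles-Weed and Shkrob(2026)]{NWS}
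Niles-Weed, J. and Shkrob, J. (2026) Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

\bibitem[Ortega-Cerd\`a and Seip(2012)]{OCS}
Ortega-Cerd\`a, J. and Seip, K. (2012) A lower bound in Nehari's theorem on the polydisc. \emph{J. Anal. Math.}, \textbf{118}, 339--342.

\bibitem[Paninski(2008)]{Paninski}
Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, \textbf{54}, 4750--4755.

\bibitem[R\'enyi(1952)]{Renyi}
R\'enyi, A. (1952) On projections of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.}, \textbf{3}, 131--142.

\bibitem[Spencer et~al.(2001)]{SST}
Spencer, J. H., Srinivasan, A. and Tetali, P. (2001) The discrepancy of permutation families. Manuscript.

\bibitem[Zygmund(1959)]{Zyg}
Zygmund, A. (1959) \emph{Trigonometric Series}, 2nd edn, vol.~II. Cambridge University Press.

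\end{thebibliography}

\end{document}
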